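\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\qvec}{\mathbf{q}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\normone}[1]{\left\lVert #1 \right\rVert_1}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}

\title[Singletons control TV]{TV over Bernoulli products: a short proof that singletons control the small regime}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Avital, Kontorovich and Salafatinos proved that if two $n$-fold Bernoulli
products have all parameters at most $1/(2n)$, then their total variation
distance (TV) is at most $2-1/n$ times their $\ell_1$ discrepancy on the
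singletons. We derive this from one application of the inequality
$\prod_j(1-t_j)\ge1-\sum_j t_j$. The same argument gives the optimal constant
for every parameter bound $\lam<1/n$. We also give a short proof of their
companion estimate for parameters at most $1/n^2$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Ber(\pvec)$ be the law of $n$ independent bits with means
$\pvec=(p_1,\dots,p_n)$. Exact evaluation of $\TV(\Ber(\pvec),\Ber(\qvec))$ is
$\#\mathrm{P}$-hard \cite{BGMMPV23}, and so one looks for approximations, either
algorithmic \cite{FGJW23,FLL24} or analytic \cite{Kon25}.
Avital, Kontorovich and Salafatinos \cite{AKS26} found explicit ones for
parameters near $0$. In the \emph{tiny} regime $p_i,q_i\le1/n^2$, they compare TV
to $\normone{\pvec-\qvec}$. In the \emph{small} regime $p_i,q_i\le1/(2n)$, which
is the subject of their main theorem, they compare it to the singleton
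discrepancy
\[
\Delta_1:=\sum_{i=1}^n
\Big|p_i\prod_{j\ne i}(1-p_j)-q_i\prod_{j\ne i}(1-q_j)\Big|.
\]
Smirnov \cite{Smi26} and, independently, Avital, Kontorovich, Vershynin and Zou
\cite{AKVZ26} have since characterized TV for all $\pvec,\qvec$. Their formulas
hold up to unspecified universal factors, and so do not give the constants of
\cite{AKS26}.

The only earlier proof of the small-regime theorem that we know of is the
original one, which treats the Hamming slices one at a time. It uses two
calculus estimates along the segment from $\qvec$ to $\pvec$, an extremal
property of Poisson binomial laws, and a recursion over the slices, which is then
solved and summed in closed form. The proof below needs none of these steps.

\medskip\noindent\textbf{Main results.}
We prove both theorems of \cite{AKS26} with a general bound $\lam$ on the
parameters. The choice $\lam=1/n^2$ in the first gives
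\cite[Theorem~1.1]{AKS26}, with $3/8$ in place of $1/4$.

\begin{theorem}[Tiny regime]\label{thm:tiny}
If $0\le\lam\le1$ and $\pvec,\qvec\in[0,\lam]^n$, then
\[
\frac{1-(n-1)\lam}{2}\,\normone{\pvec-\qvec}
\ \le\ \TV(\Ber(\pvec),\Ber(\qvec))\ \le\ \normone{\pvec-\qvec}.
\]
The constant on the left is at least $3/8$ for $\lam=1/n^2$, and at least $1/4$
for $\lam=1/(2n)$.
\end{theorem}

The choice $\lam=1/(2n)$ in the second is exactly \cite[Theorem~1.2]{AKS26}.

\begin{theorem}[Small regime]\label{thm:small}
If $n\ge2$, $0<\lam<1/n$ and $\pvec,\qvec\in[0,\lam]^n$, then
\[
\frac12\,\Delta_1
\ \le\ \TV(\Ber(\pvec),\Ber(\qvec))\ \le\
\frac{1-\lam}{1-n\lam}\,\Delta_1.
\]
The constant on the right equals $2-1/n$ for $\lam=1/(2n)$.
\end{theorem}

The idea is to write the mass of every atom in terms of the masses of the
singletons and of the empty set. The difference between the two measures is then
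bounded by a singleton term and an empty-set term. The latter is at most a
fraction of TV itself, and can be moved to the other side.

Two ingredients have precedents in \cite{AKS26}. The factorization
\eqref{eq:factor} below appears there, in terms of odds, in the proof of
Theorem~4.2. An absorption step is applied there to auxiliary sums, in
Theorem~4.1 and Lemma~4.3. Our contribution is to treat all atoms at once,
with a one-sided estimate, and to apply the absorption directly to TV. The tools
used for Theorem~\ref{thm:tiny} are all standard.

The Appendix, which the proofs do not use, shows that both constants in
Theorem~\ref{thm:small} are optimal. It also recovers the bound of \cite{AKS26}
on the higher slices.

\section{Definitions and notation}

We put $[n]:=\{1,\dots,n\}$ and $t_+:=\max\{t,0\}$, and identify a point of
$\{0,1\}^n$ with the set $S\subseteq[n]$ of its ones. Its masses under
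$\Ber(\pvec)$ and $\Ber(\qvec)$ are
\[
P_S:=\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i),
\qquad
Q_S:=\prod_{i\in S}q_i\prod_{i\notin S}(1-q_i).
\]
We shorten $P_\emptyset$ to $P_0$ and $P_{\{i\}}$ to $P_i$, and likewise for $Q$.
Thus $\Delta_1=\sum_{i=1}^n\abs{P_i-Q_i}$. Throughout,
\[
T:=\TV(\Ber(\pvec),\Ber(\qvec))
=\frac12\sum_{S}\abs{P_S-Q_S}
=\sum_S(Q_S-P_S)_+ .
\]
Equivalently, $T$ is the largest difference between the probabilities that the
two measures give to an event.

We use the classical Weierstrass product inequality, which follows by induction
on $m$:
\begin{equation}\label{eq:W}
\prod_{j=1}^m(1-t_j)\ \ge\ 1-\sum_{j=1}^m t_j,
\qquad t_1,\dots,t_m\in[0,1].
\end{equation}

\section{Proof of Theorem \ref{thm:tiny}}

For the upper bound, take independent uniform variables $U_i$ on $[0,1]$ and
couple the two measures by $X_i=\mathbf 1\{U_i\le p_i\}$ and
$Y_i=\mathbf 1\{U_i\le q_i\}$. Then
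$T\le\mathbb P[X\ne Y]\le\normone{\pvec-\qvec}$.

For the lower bound, let $I:=\{i:q_i>p_i\}$. After exchanging $\pvec$ and $\qvec$
if necessary, $\sum_{i\in I}(q_i-p_i)\ge\frac12\normone{\pvec-\qvec}$. Testing on
the event that all bits in $I$ vanish, and telescoping, we get
\begin{align*}
T&\ge\prod_{i\in I}(1-p_i)-\prod_{i\in I}(1-q_i)\\
&=\sum_{i\in I}(q_i-p_i)\prod_{j\in I,\,j<i}(1-q_j)\prod_{j\in I,\,j>i}(1-p_j)
\ \ge\ \frac{(1-\lam)^{n-1}}{2}\normone{\pvec-\qvec}.
\end{align*}
By \eqref{eq:W}, $(1-\lam)^{n-1}\ge1-(n-1)\lam$. The two special cases follow
from $(n-1)/n^2\le1/4$ and $(n-1)/(2n)\le1/2$. \qed

\section{Proof of Theorem \ref{thm:small}}

\begin{lemma}[One-sided singleton bound]\label{lem:main}
Let $\pvec,\qvec\in[0,1)^n$ satisfy $P_0\ge Q_0$, and put $\mu:=\sum_{i=1}^n q_i$.
Then
\[
(1-\mu)\,T\ \le\ \sum_{i=1}^n(1-q_i)(Q_i-P_i)_+ .
\]
\end{lemma}

\begin{proof}
Since $P_i/P_0=p_i/(1-p_i)$ and $Q_i/Q_0=q_i/(1-q_i)$, we have
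\begin{equation}\label{eq:factor}
P_S=P_0^{\,1-|S|}\prod_{i\in S}P_i,
\qquad
Q_S=Q_0^{\,1-|S|}\prod_{i\in S}Q_i.
\end{equation}
Define numbers in $[0,1]$ by
\[
\eps_0:=\frac{P_0-Q_0}{P_0},
\qquad
\eps_i:=\frac{(Q_i-P_i)_+}{Q_i}\quad(i\in[n]),
\]
with $0/0:=0$. Then $Q_0/P_0=1-\eps_0$ and $P_i\ge(1-\eps_i)Q_i$. For
$S\ne\emptyset$, \eqref{eq:factor} and \eqref{eq:W} therefore give
\[
P_S\ \ge\ Q_S\,(1-\eps_0)^{|S|-1}\prod_{i\in S}(1-\eps_i)
\ \ge\ Q_S\Big(1-(|S|-1)\eps_0-\sum_{i\in S}\eps_i\Big).
\]
The empty set contributes nothing to $T=\sum_S(Q_S-P_S)_+$. Also
$\sum_{S\ni i}Q_S=q_i$, and $\sum_{S\ne\emptyset}(|S|-1)Q_S=\mu-1+Q_0$, which is
thus nonnegative. Summing over $S\ne\emptyset$ yields
\[
T\ \le\ (\mu-1+Q_0)\,\eps_0+\sum_{i=1}^n q_i\,\eps_i .
\]
Multiply by $Q_0$. Since $Q_0\eps_0\le P_0-Q_0\le T$ and $Q_0q_i=(1-q_i)Q_i$, we
obtain
\[
Q_0\,T\ \le\ (\mu-1+Q_0)\,T+\sum_{i=1}^n(1-q_i)(Q_i-P_i)_+ ,
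\]
which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
The terms of $\Delta_1$ are among those of $2T=\sum_S\abs{P_S-Q_S}$, which gives
the lower bound. For the upper bound, assume by symmetry that $P_0\ge Q_0$. We
have $\mu\le n\lam<1$ and, for each $i$,
\[
\frac{1-q_i}{1-\mu}
=1+\frac{\sum_{j\ne i}q_j}{1-\mu}
\le1+\frac{(n-1)\lam}{1-n\lam}
=\frac{1-\lam}{1-n\lam}.
\]
Hence, by Lemma~\ref{lem:main},
\begin{equation}\label{eq:onesided}
T\ \le\ \frac{1-\lam}{1-n\lam}\sum_{i=1}^n(Q_i-P_i)_+
\ \le\ \frac{1-\lam}{1-n\lam}\,\Delta_1 .
\end{equation}
This completes the proof.
\end{proof}

\appendix

\section{Optimal constants and the higher slices}

Let $n\ge2$ and $0<\lam<1/n$, and write $C:=(1-\lam)/(1-n\lam)$.

\begin{theorem}\label{thm:sharp}
Neither of the constants $1/2$ and $C$ in Theorem~\ref{thm:small} can be
improved. On $[0,1/n]^n$, the ratio $T/\Delta_1$ is unbounded.
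\end{theorem}

\begin{proof}
For $\pvec=(\lam,0,0,\dots,0)$ and $\qvec=(0,\lam,0,\dots,0)$ we have $T=\lam$
and $\Delta_1=2\lam$. Next take $\pvec=(t,\dots,t)$ and $\qvec=(\lam,\dots,\lam)$,
and let $t\uparrow\lam$. By l'H\^opital's rule,
\[
\frac{T}{\Delta_1}
\ge\frac{(1-t)^n-(1-\lam)^n}{n\big(\lam(1-\lam)^{n-1}-t(1-t)^{n-1}\big)}
\longrightarrow
\frac{(1-\lam)^{n-1}}{(1-\lam)^{n-2}(1-n\lam)}=C.
\]
Finally, $C\to\infty$ as $\lam\uparrow1/n$.
\end{proof}

For $\lam=1/(2n)$ we have $C-1=(n-1)/n$, so the next statement contains
\cite[Theorem~4.9]{AKS26}.

\begin{theorem}\label{thm:slices}
If $\pvec,\qvec\in[0,\lam]^n$, then
$\sum_{|S|\ge2}\abs{P_S-Q_S}\le(C-1)\Delta_1$.
\end{theorem}

\begin{proof}
Assume $P_0\ge Q_0$ and put $\eta_i:=(P_i-Q_i)_+/P_i$, again with $0/0:=0$. For
$S\ne\emptyset$, \eqref{eq:factor} and \eqref{eq:W} give
$Q_S\ge P_S\prod_{i\in S}(1-\eta_i)\ge P_S(1-\sum_{i\in S}\eta_i)$. Hence
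\[
\sum_{S\ne\emptyset}(P_S-Q_S)_+
\le\sum_{i=1}^n p_i\eta_i
=\sum_{i=1}^n\frac{(P_i-Q_i)_+}{\prod_{j\ne i}(1-p_j)}
\le C\sum_{i=1}^n(P_i-Q_i)_+ ,
\]
because $\prod_{j\ne i}(1-p_j)\ge1-(n-1)\lam\ge1-\frac{(n-1)\lam}{1-\lam}=1/C$.
Adding the first inequality of \eqref{eq:onesided} gives
$\sum_{S\ne\emptyset}\abs{P_S-Q_S}\le C\Delta_1$. Now subtract $\Delta_1$.
\end{proof}

\end{document}
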